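# *All, and almost only*: The Minimax Preservation–Leakage Trade-off of Multimodal Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared multimodal representation should keep what the modalities have in common and nothing else. When shared and private factors are entangled, these goals conflict. We determine the worst-case price of this conflict. Consider $M$ modalities with an arbitrary joint distribution, and finite-dimensional spaces of probes with finite fourth moments in which no non-constant feature is exactly shared. For $0<\lambda\le M-1$, one representation predicts *every* target with squared error at most $1+1/\lambda$ times the average error of single-modality probes. At most a fraction $\lambda/(M-1)$ of its information is private, relative to *every* latent variable that makes the modalities conditionally independent. No method that meets the first bound can guarantee a smaller fraction. The representation is a mean anchor observed in Gaussian noise, and it minimizes a smoothed, unnormalized population version of the AnchorNCE loss of Vo et al. The leakage bound extends to nonlinear encoders of any width and to any batch size. Preservation then holds for bounded probes up to an explicit error, and relative to the batch when it is finite. Minimizers over all widths are unique up to a rigid motion.

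## 1 Introduction

Multimodal factorization aims to place all and only the common information in a shared representation, and the rest in private ones. Identifiability results support this aim when every modality contains an exact copy of the shared factors [1–4]. Real modalities usually carry noisy or partial evidence about them. Keeping more shared information then means admitting more private information [5, 6].

Vo et al. [1] recently proposed AnchorNCE, which aligns the modalities with their mean and spreads this anchor with a weight $\lambda$. In their experiments, $\lambda$ moves the model along a preservation–leakage trade-off, and leakage grows with the width. Their theory assumes exact sharing and a known latent dimension, and predicts no leakage for any $\lambda$. It leaves open how much leakage is unavoidable, what $\lambda$ guarantees, and whether a mean anchor is the right way to aggregate.

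**Contributions.** We answer these questions using SmoothAnchor, a version of AnchorNCE that omits normalization and adds Gaussian noise to the query anchor. Encoders and probes are assumed to have finite fourth moments.

1. **Guarantees without a generative model.** With a tuned temperature, at most a fraction $\lambda/(M-1)$ of the information in the noisy anchor is private. Near-minimizers also preserve every bounded feature on which the modalities approximately agree, up to an explicit error, and relative to the batch when it is finite (Theorem 1).
2. **Identifiability.** Minimizers over all widths are unique up to a rigid motion. Above an explicit width, all local minimizers are global (Theorem 2). On a class of noisy-content models, the population loss with $\lambda=M-1$ recovers the content from any upper bound on its dimension (Theorem 3).
3. **The exact trade-off.** For entangled data, finite-dimensional probe spaces and $\lambda\le M-1$, the error factor $1+1/\lambda$ forces a worst-case private fraction of exactly $\lambda/(M-1)$. The population loss attains it. A representation computed from one modality is worse by a factor of at least $M/(1+\lambda)$ (Theorem 4 and Corollary 5).

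## 2 Background and Related work

### 2.1 Contrastive learning and identifiability

Contrastive losses combine alignment with uniformity [7]. Reading uniformity as entropy leads to the block-identifiability results of [1–4], which assume exactly shared content. Cai et al. [8] point out that this argument gives only local recovery without further assumptions. Gui et al. [9] allow an unknown dimension, but assume perfectly aligned representations.

For two views, noisy content is identifiable under specific conditional laws [10, 11]. Gupta et al. [12] study when two models that attain the optimal contrastive critic differ by an orthogonal map. Our uniqueness theorem assumes neither a conditional law nor that the optimal critic is attainable. Convexity in the Gram matrix has been used for supervised contrastive losses [13], and the rank-deficiency argument for local minima is standard [14].

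### 2.2 Contrastive learning beyond two modalities

Anchors may come from one fixed modality [15] or from the mean of all modalities [1, 16]. OVA-IB [17] uses the distance to the mean of the other embeddings as a compression penalty. We show that the noisy mean anchor is minimax optimal and that a fixed anchor is not when $\lambda<M-1$.

### 2.3 Multimodal representation factorization

The closest guarantees for entangled data are those of DisentangledSSL [5] and its pairwise extension [6]. They place single-modality encodings on an information-bottleneck curve, whose values depend on the unknown distribution. Multi-view redundancy results [18, 19] bound downstream error, but not leakage. To our knowledge, no earlier result bounds both with a matching converse against all representations.

We borrow several ideas. Wu and Fischer [20] relate the stability of a bottleneck optimum to its residual correlations. Lemma 7 is Guttman's reliability bound [21], better known as Cronbach's $\alpha$. Gaussian observations appear in Zamir's half-bit rate-loss bound [22] and in Eldan's decorrelation theorem [23]. Theorem 3 uses the Hubbard–Stratonovich identity. The converse uses an entropy-power argument familiar from Gaussian source coding [24].

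## 3 SmoothAnchor: Shared–private factorization

### 3.1 Learning shared representations

Let $X=(x_1,\dots,x_M)$ with $M\ge2$. For encoders $g=(g_1,\dots,g_M)$ with values in $\mathbb R^d$, define the anchor, the noisy anchor and the disagreement:

$$
a=\bar g=\frac1M\sum_m g_m(x_m),\qquad z=a+\xi,\qquad \delta(g)=\frac1M\sum_m\mathbb E\|g_m(x_m)-\bar g\|^2 .
$$

Here $\xi$ is standard Gaussian and independent of everything else. The shared representation is $z$. For an i.i.d. batch with anchors $a^1,\dots,a^B$, the loss is

$$
\mathcal L_B(g)=\frac12\delta(g)+\lambda\,\mathbb E\log\frac1B\sum_{j=1}^B\exp\!\Big(\frac{\|\xi\|^2-\|a^1+\xi-a^j\|^2}{2}\Big).
$$

Let $G$ denote the batch, and let $X$ be a uniformly chosen member of it. Given $G$, the law of $z$ is a mixture of $B$ Gaussians. Hence

$$
\mathcal L_B(g)=\tfrac12\delta(g)-\lambda I_B(g),\qquad I_B(g)=I(X;z\mid G)\le\log B. \tag{1}
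$$

For $B=\infty$, we define the loss by (1) with $G$ constant. Logarithms are natural, and $H$ denotes differential entropy.

A temperature $\tau$ amounts to replacing $g$ by $g/\sqrt\tau$. We call $g$ **calibrated** if raising the temperature does not help, that is, if $\mathcal L_B(g)\le\mathcal L_B(tg)$ for all $t\in[0,1]$. Minimizing over $t\in[0,1]$ calibrates any encoders without increasing their loss.

**Remark.** Up to a constant and a rescaling of $\lambda$, $\mathcal L_\infty$ is the asymptotic objective of [1] with $H(a)$ replaced by $H(a+\xi)$.

### 3.2 Learning private representations

We keep the Matryoshka-like objective of [1], with the private adapter conditioned on $z$. For a square-integrable embedding $e_m$ of $x_m$, it is

$$
\mathbb E\|\hat e^a_m(z)-e_m\|^2+\mathbb E\|\hat e^a_m(z)+\hat e^w_m(e_m,z)-e_m\|^2 .
$$

With unrestricted adapters and decoders, both terms can be minimized at once. The minimizers are

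$$
\hat e^a_m=\mathbb E[e_m\mid z],\qquad \hat e^w_m=e_m-\mathbb E[e_m\mid z]. \tag{2}
$$

## 4 SmoothAnchor: formal guarantees

### 4.1 Assumptions and definitions

The modalities have any joint law on standard Borel spaces. For each $m$, fix a linear space $\mathcal F_m$ of real functions of $x_m$ that have finite fourth moments and include the constants. Examples are the affine functions of a frozen embedding, and all functions with finite fourth moments.

A **probe** is an element $h$ of $\mathcal F=\prod_m\mathcal F_m$. Encoders of width $d$ are elements of $\mathcal F^d$. The instance is **entangled** if $\delta(h)=0$ implies that $\bar h$ is constant.

A **representation** is any function of $X$ and independent randomness. A **target** is any square-integrable real variable jointly distributed with $X$. We write $\operatorname{mmse}(y\mid v)=\mathbb E\|y-\mathbb E[y\mid v]\|^2$.

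**Definition 1 (Preservation).** A variable $v$ is *$\lambda$-preserving* if $\operatorname{mmse}(\bar h\mid v)\le\delta(h)/\lambda$ for every probe $h$.

Such a variable determines every exactly shared probe. Moreover, for every target $y$ and probe $h$,

$$
\operatorname{mmse}(y\mid v)\le\Big(1+\frac1\lambda\Big)\frac1M\sum_m\mathbb E(y-h_m)^2. \tag{3}
$$

Indeed, $\sqrt{\operatorname{mmse}(\cdot\mid v)}$ is a seminorm, so $\sqrt{\operatorname{mmse}(y\mid v)}\le\|y-\bar h\|_{L^2}+\sqrt{\delta(h)/\lambda}$. Now apply Cauchy–Schwarz and the identity $\frac1M\sum_m\mathbb E(y-h_m)^2=\mathbb E(y-\bar h)^2+\delta(h)$.

**Definition 2 (Leakage).** An *explanation* is a variable $s$ given which the modalities are independent. The information in a representation $v$ splits as

$$I(X;v)=I(s;v)+I(X;v\mid s).$$

The last term is the *leakage*, and its ratio to $I(X;v)$ is the *private fraction*. We set $0/0=0$ and $\infty/\infty=1$.

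Explanations always exist, since $X$ is one. If $x_m=f_m(s,w_m)$ with independent $s,w_1,\dots,w_M$, as in [1], then the leakage is $I(w_1,\dots,w_M;v\mid s)$. Data may admit many explanations, and our bounds hold for all of them at once.

Throughout, put $\theta=\lambda/(M-1)$.

### 4.2 Preservation and leakage

**Theorem 1 (All, and almost only).** *Fix $\lambda>0$, $d\ge1$ and $B\in\{2,3,\dots,\infty\}$. Let $g\in\mathcal F^d$ be calibrated, and put $J=I(X;z)$.*

*(a) Every explanation $s$ satisfies*

$$
I(X;z\mid s)\le\frac d2\log\!\Big(1+\theta\big(1-e^{-2J/d}\big)\Big)\le\min\Big\{\theta J,\ \frac d2\log(1+\theta)\Big\}. \tag{4}
$$

*(b) If also $\mathcal L_B(g)\le\inf_{\mathcal F^d}\mathcal L_B+\eta$, then every probe with $|\bar h|\le1$ satisfies*

$$
\sqrt{\operatorname{mmse}(\bar h\mid z,G)}\le\sqrt{\delta(h)/\lambda}+\varepsilon,\qquad \varepsilon^2=\frac{2I_B(g)}d+\frac{2\eta}\lambda. \tag{5}
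$$

All proofs are in Appendix A. Part (a) needs only a tuned temperature, so it applies however the encoders were trained.

For finite $B$, near-minimizers always exist and $I_B\le\log B$. Part (b) is then a retrieval guarantee: given a gallery containing the sample, the noisy anchor estimates each of its approximately shared features.

For $B=\infty$, no gallery is used. Suppose that $\theta<1$ and that Wyner's common information $C_W=\inf_sI(X;s)$ [25] is finite. Near-minimizers then exist (Appendix A.2), and (4) gives $I_\infty\le C_W/(1-\theta)$. In both cases, $\varepsilon\to0$ as $d\to\infty$ and $\eta\to0$.

### 4.3 Identifiability of shared factors

Encoders are **optimal** if they minimize $\mathcal L_B$ over all finite widths. They are a **local minimizer** if they minimize it locally along every line through them in $\mathcal F^d$.

Let $r$ be the supremum of the dimensions of the subspaces of $\mathcal F$ on which $\lambda\operatorname{Var}(\bar h)-\delta(h)$ is positive definite. Thus $r$ counts the sufficiently correlated canonical directions, and $r\le\dim\mathcal F$.

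**Theorem 2 (Identifiability without a model).** *Fix $\lambda>0$ and $B\in\{2,3,\dots,\infty\}$.*

*(a) Encoders $g$ are optimal if and only if $\delta(g)=\lambda\operatorname{mmse}(a\mid z,G)$ and $(z,G)$ is $\lambda$-preserving.*

*(b) Let $g$ and $g'$ be optimal, padded with zeros to the same width. Then $g'_m=Qg_m+c$ almost surely, with one orthogonal matrix $Q$ and one vector $c$ for all $m$.*

*(c) If $d>r$, every local minimizer of width $d$ is optimal, and its anchor lies in an affine subspace of dimension at most $r$.*

*(d) If $\mathcal F$ is finite-dimensional and the instance is entangled, optimal encoders exist.*

The next result identifies the optimum when each modality holds a noisy copy of the content.

**Theorem 3 (Exact recovery of noisy content).** *Let $\nu$ be any probability measure on $\mathbb R^k$ with finite fourth moments. Let $(s_1,\dots,s_M)$ have law proportional to*

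$$
\exp\Big(-\frac1{2M}\sum_m\|s_m-\bar s\|^2\Big)\prod_m\nu(ds_m). \tag{6}
$$

*Let $x_m=f_m(s_m,w_m)$ with $f_m$ measurable and injective, where the $w_m$ are independent of each other and of $(s_1,\dots,s_M)$. Suppose that $\mathcal F_m$ contains the coordinates of $s_m$.*

*For $\lambda=M-1$, $B=\infty$ and every $d\ge k$, the minimizers of width $d$ are exactly $g_m=Qs_m+c$ with $Q^\top Q=\mathrm{Id}_k$. Given their noisy anchor, the modalities are independent.*

Rescaling $\nu$ gives any noise level. For $M=2$ and $\nu$ uniform on a sphere, (6) is the model of [10].

### 4.4 Optimality of the trade-off

The lower bounds apply even to representations designed with full knowledge of the distribution.

**Theorem 4 (Converse).** *Let $0<\beta<\theta\le1$ and $\sigma^2=(1-\beta)/(M\beta)$. Let $x_m=s+n_m$ in $\mathbb R^k$, with independent $s\sim N(0,\sigma^2\mathrm{Id})$ and $n_m\sim N(0,\mathrm{Id})$. Suppose that each $\mathcal F_m$ contains the affine functions.*

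*(a) Every representation satisfying (3) has private fraction at least $\beta$ relative to $s$. If it is computed from one modality, the fraction is at least $M\beta/(1+(M-1)\beta)$.*

*(b) Every $\lambda$-preserving representation $v$ satisfies*

$$
I(X;v)\ge\frac k2\log\frac\theta\beta,\qquad I(X;v\mid s)\ge\frac k2\log(1+\theta-\beta).
$$

*For $B=\infty$, the encoders $g_m=\sqrt{M(\theta-\beta)}\,x_m$ are optimal. Their noisy anchor attains both bounds, and the first inequality in (4) is an equality.*

**Corollary 5 (The minimax trade-off).** *Let $0<\lambda\le M-1$. Over entangled instances with finite-dimensional $\mathcal F$,*

$$
\sup_{\text{instances}}\ \ \inf_{v\text{ satisfying (3)}}\ \ \sup_{\text{explanations }s}\ \frac{I(X;v\mid s)}{I(X;v)}\;=\;\frac{\lambda}{M-1}.
$$

*On each such instance, the optimal noisy anchor for $B=\infty$ satisfies (3) and has at most this private fraction. If $v$ must be computed from one modality, the left side is at least $\frac M{1+\lambda}\cdot\frac\lambda{M-1}$.*

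On the frontier, the excess error $1/\lambda$ and the private fraction have product $1/(M-1)$. At $\lambda=\sqrt{M-1}$, both vanish as modalities are added. At $\lambda=1$, the mean anchor has private fraction at most $1/(M-1)$, while a fixed anchor exceeds $1/2$ in the worst case.

Preservation also limits leakage in the other direction.

**Corollary 6 (Shared-to-private leakage).** *Let $g$ be optimal for $B=\infty$. For every target $y$ and probe $h$, the variance of $y$ explained by linear regression on all the private outputs $\hat e^w_1,\dots,\hat e^w_M$ in (2) is at most the right side of (3).*

## 5 Conclusion

For entangled data and finite-dimensional probe spaces, the uniformity weight $\lambda\in(0,M-1]$ of a smoothed anchor loss traces the exact worst-case preservation–leakage trade-off. The optimal encoders are identifiable without a generative model.

The results have limits. They concern the expected SmoothAnchor loss, and we make no claim about normalized AnchorNCE or finite training sets. The leakage bound concerns the noisy anchor. Preservation is measured in squared error with the best read-out, and does not in general give conditional independence. Corollary 6 covers linear probes of the decoded private outputs.

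## A Proofs

### A.1 Tools

We use three published results.

**(T1) Gaussian channels [26, 27].** Let $e\in\mathbb R^n$ have finite fourth moments, and let $\xi$ be standard Gaussian and independent of $(e,T)$. Then $I(e;Ae+\xi\mid T)$ depends on $A$ only through $K=A^\top A$. Call it $i(K)$. Along a segment $K_t=K+tD$ of positive semidefinite matrices,

$$
\frac{d}{dt}i(K_t)=\frac12\mathbb E\operatorname{tr}(DC_t),\qquad \frac{d^2}{dt^2}i(K_t)=-\frac12\mathbb E\big\|C_t^{1/2}DC_t^{1/2}\big\|_F^2 ,
$$

where $C_t=\operatorname{Cov}(e\mid K_t^{1/2}e+\xi,T)$. Derivatives at endpoints are one-sided. The version with $T$ follows from the unconditional one by conditioning and dominated convergence.

**(T2) Stam's inequality [28].** If $z\in\mathbb R^d$ is a finite-variance vector plus independent standard Gaussian noise, its density $p$ satisfies $\mathbb E\|\nabla\log p(z)\|^2\ge2\pi e\,d\,e^{-2H(z)/d}$.

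**(T3) Conditional entropy-power inequality [29].** Let $u\in\mathbb R^k$ have finite variance and finite $H(u\mid v)$. If $n$ is Gaussian and independent of $(u,v)$, then $e^{2H(u+n\mid v)/k}\ge e^{2H(u\mid v)/k}+e^{2H(n)/k}$.

**Lemma 7.** *Let $s$ be an explanation and $h$ a probe, and put $b_m=\mathbb E[h_m\mid s]$. Then*

$$
\delta(h)=(M-1)\operatorname{mmse}(\bar h\mid s)+\frac1M\sum_m\mathbb E(b_m-\bar b)^2 .
$$

*In particular, every explanation is $(M-1)$-preserving.*

*Proof.* Conditional independence gives $\frac1M\sum_m\operatorname{Var}(h_m\mid s)=M\operatorname{Var}(\bar h\mid s)$. In $\delta(h)=\frac1M\sum_m\mathbb Eh_m^2-\mathbb E\bar h^2$, split each second moment into a conditional variance and a squared conditional mean. ∎

### A.2 Proof of Theorem 1

**Step 1. Leakage is bounded by disagreement.** Gaussians maximize entropy for a given second moment, and $H(z\mid s)\le H(z-\mathbb E[a\mid s])$. Applying Lemma 7 to each coordinate of $g$ gives

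$$
I(X;z\mid s)=H(z\mid s)-H(\xi)\le\frac d2\log\Big(1+\frac{\operatorname{mmse}(a\mid s)}d\Big)\le\frac d2\log\Big(1+\frac{\delta(g)}{(M-1)d}\Big). \tag{7}
$$

This holds for all encoders. It implies $I(X;z)\le I(X;s)+\delta(g)/(2(M-1))$. Hence $\mathcal L_\infty\ge-\lambda C_W$ when $\theta\le1$, which gives the near-minimizers claimed in Section 4.2.

**Step 2. Calibration bounds disagreement.** The left derivative of $t\mapsto\mathcal L_B(\sqrt t\,g)$ at $t=1$ is nonpositive. By (T1),

$$
\delta(g)\le\lambda\operatorname{mmse}(a\mid z,G)\le\lambda\operatorname{mmse}(a\mid z).
$$

The density of $z$ satisfies $\nabla\log p(z)=-\mathbb E[\xi\mid z]$. Since $H(z)=J+H(\xi)$, (T2) gives

$$
\operatorname{mmse}(a\mid z)=\operatorname{mmse}(\xi\mid z)=d-\mathbb E\|\nabla\log p(z)\|^2\le d\big(1-e^{-2J/d}\big).
$$

Substituting into (7) proves the first inequality in (4). The second follows from $\log(1+x)\le x$ and $1-e^{-x}\le\min\{x,1\}$. This proves (a).

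**Step 3. A poorly predicted probe would add information.** Let $|\bar h|\le1$, and let $z'_t=\sqrt t\,\bar h+\xi'$ with fresh standard Gaussian noise. Put

$$
\gamma(t)=I(X;z'_t\mid z,G),\qquad \mu(t)=\operatorname{mmse}(\bar h\mid z'_t,z,G).
$$

By (T1) with $T=(z,G)$, we have $\gamma'=\mu/2$ and $\mu'=-\mathbb E[\operatorname{Var}(\bar h\mid z'_t,z,G)^2]$. The conditional variance is at most one, so $\mu'\ge-\mu$. Therefore

$$
\gamma(t)\ge\frac{\mu(0)}2(1-e^{-t})\ge\frac{\mu(0)}2\cdot\frac t{1+t}. \tag{8}
$$

**Step 4. Exchange the least useful coordinate.** Conditioning reduces entropy, so

$$
\sum_{i=1}^dI(X;z_i\mid z_{-i},G)=\sum_i\big[H(z_i\mid z_{-i},G)-H(\xi_i)\big]\le H(z\mid G)-H(\xi)=I_B(g).
$$

Choose $i$ whose term is at most $I_B(g)/d$. Let $g'$ be $g$ with coordinate $i$ replaced by $\sqrt t\,h$. Then $\delta(g')\le\delta(g)+t\delta(h)$.

Since $H(z'_t\mid z_{-i},G)\ge H(z'_t\mid z,G)$, we have $I(X;z'_t\mid z_{-i},G)\ge\gamma(t)$. The chain rule gives $I_B(g')\ge I_B(g)-I_B(g)/d+\gamma(t)$. Thus

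$$
-\eta\le\mathcal L_B(g')-\mathcal L_B(g)\le\frac t2\delta(h)+\frac{\lambda I_B(g)}d-\lambda\gamma(t).
$$

Together with (8), this gives $\mu(0)\le(1+t)\delta(h)/\lambda+(1+1/t)\varepsilon^2$ for all $t>0$. The infimum of the right side is $(\sqrt{\delta(h)/\lambda}+\varepsilon)^2$. This proves (b). ∎

### A.3 Proof of Theorem 2

**Step 1. The conditions in (a) are necessary.** Let $g$ be optimal. The derivative of $\mathcal L_B(\sqrt t\,g)$ vanishes at $t=1$, which gives the equality. Appending a coordinate $\sqrt t\,h$ changes the loss by

$$
\frac t2\big[\delta(h)-\lambda\operatorname{mmse}(\bar h\mid z,G)\big]+o(t)\qquad(t\downarrow0), \tag{9}
$$

by (T1). The bracket must be nonnegative, which is preservation.

**Step 2. They are sufficient.** Let $g'$ be any encoders, with anchor $a'$. Concatenate the two systems and put

$$\ell(t)=\mathcal L_B\big(\sqrt{1-t}\,g,\ \sqrt t\,g'\big),\qquad 0\le t\le1.$$

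The disagreement is affine in $t$. By (T1) with $e=(a,a')$ and $D=\operatorname{diag}(-\mathrm{Id},\mathrm{Id})$, the function $\ell$ is convex, and

$$
2\ell'(0)=\big[\delta(g')-\lambda\operatorname{mmse}(a'\mid z,G)\big]-\big[\delta(g)-\lambda\operatorname{mmse}(a\mid z,G)\big].
$$

The first bracket is nonnegative by preservation, and the second is zero. Hence $\mathcal L_B(g')=\ell(1)\ge\ell(0)=\mathcal L_B(g)$.

**Step 3. Uniqueness.** If $g$ and $g'$ are both optimal, $\ell$ is constant. By (T1) at $t=1/2$, the posterior covariance $C$ of $e$ satisfies $C^{1/2}DC^{1/2}=0$ almost surely.

The Gaussian likelihood is positive, so the posterior has the same support as the law of $e$ given $G$. Differences of points in this support lie in the range of $C$. Any two such points $(p,p')$ and $(q,q')$ therefore satisfy

$$\|p-q\|=\|p'-q'\|.$$

For $B=\infty$, this covers the whole support of $e$. For finite $B$, it covers the first two members of the batch, which are independent copies of $e$. By continuity it again covers the whole support.

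Thus $a'$ is a distance-preserving function of $a$. Such a function extends to a rigid motion of the common output space. Applying this motion to every $g_m$ leaves the loss unchanged, so we may assume $a=a'$.

The midpoint $(g+g')/2$ now has the same anchor, and

$$
\delta\Big(\frac{g+g'}2\Big)=\frac{\delta(g)+\delta(g')}2-\frac1{4M}\sum_m\mathbb E\|g_m-g'_m\|^2 .
$$

Optimality forces $g=g'$. This proves (b).

**Step 4. Local minimizers.** Let $g$ be a local minimizer and $u$ a unit vector. Stationarity along $g+t\,uu^\top g$ and (T1) give

$$
\delta(u^\top g)=\lambda\operatorname{mmse}(u^\top a\mid z,G). \tag{10}
$$

Summing over an orthonormal basis gives the equality in (a).

If $V=\operatorname{Var}(u^\top a)>0$, linear regression on $u^\top z$ gives $\operatorname{mmse}(u^\top a\mid z,G)\le V/(1+V)<V$. By (10), the map $u\mapsto u^\top g$ embeds the range of $\operatorname{Cov}(a)$ in a subspace of $\mathcal F$ on which $\lambda\operatorname{Var}(\bar h)-\delta(h)$ is positive definite. Hence $\operatorname{rank}\operatorname{Cov}(a)\le r$.

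Since $d>r$, there is a unit vector $u$ with $u^\top a$ constant. By (10), all $u^\top g_m$ equal this constant. The perturbation $g+\sqrt t\,hu$ therefore changes the loss exactly as appending $\sqrt t\,h$ does. By (9) and local minimality, $(z,G)$ is $\lambda$-preserving. Part (a) now proves (c).

**Step 5. Existence.** In an entangled instance, the probes with $\delta(h)=0$ are the common constants, which do not affect the loss. Choose a $\delta$-orthonormal basis $h^1,\dots,h^n$ of a complement, and put $e=(\bar h^1,\dots,\bar h^n)$.

Up to common constants, all encoders have the form $A(h^1,\dots,h^n)^\top$. Their loss is $\frac12\operatorname{tr}K-\lambda i(K)$, where $K=A^\top A$. The function $i$ is Lipschitz by (T1). The Gaussian entropy bound gives $i(K)\le\frac n2\log(1+c\operatorname{tr}K)$ for a constant $c$. The loss is therefore continuous and coercive on the positive semidefinite cone, and attains its minimum. This proves (d). ∎

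### A.4 Proof of Theorem 3

The weight in (6) is positive and bounded, so each $s_m$ has finite fourth moments. Take $g_m=s_m$ and $z=\bar s+\xi$. We have

$$
\|z-\bar s\|^2+\frac1M\sum_m\|s_m-\bar s\|^2=\frac1M\sum_m\|z-s_m\|^2 .
$$

The joint law of $(z,s_1,\dots,s_M)$ is therefore proportional to

$$dz\prod_m e^{-\|z-s_m\|^2/(2M)}\,\nu(ds_m).$$

So the $s_m$ are i.i.d. given $z$. The $w_m$ are independent of each other and of all these variables, so $z$ is an explanation.

By Lemma 7, $z$ is $(M-1)$-preserving. The conditional means $\mathbb E[s_m\mid z]$ coincide, so the same lemma gives $\delta(g)=(M-1)\operatorname{mmse}(a\mid z)$. By Theorem 2(a), $g$ is optimal.

For $d\ge k$, every minimizer of width $d$ is thus optimal, and Theorem 2(b) gives its form. Conversely, all encoders of that form have the same loss. Up to a rigid motion, their noisy anchor consists of $\bar s+\xi$ and independent noise, so it is an explanation. ∎

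### A.5 Proof of Theorem 4

Each coordinate of $\bar x$ has variance $\sigma^2+1/M=1/(M\beta)$.

**Step 1. Information forces leakage.** Let $v$ be a representation and put $R=I(X;v)$. If $R=\infty$, the leakage is infinite, because $I(s;v)\le I(s;X)<\infty$. All the lower bounds then hold, so assume $R<\infty$.

Gaussian regression gives $s=(1-\beta)\bar x+n$, where $n\sim N(0,\beta\sigma^2\mathrm{Id})$ is independent of $(X,v)$. Each coordinate of $(1-\beta)\bar x$ has variance $(1-\beta)\sigma^2$. By (T3) and $I(\bar x;v)\le R$,

$$e^{-2I(s;v)/k}\ge(1-\beta)e^{-2R/k}+\beta .$$

Consequently,

$$
I(X;v\mid s)=R-I(s;v)\ge\frac k2\log\big(1-\beta+\beta e^{2R/k}\big)\ge\beta R, \tag{11}
$$

where the last step uses concavity of the logarithm.

If $v$ is computed from $x_m$ alone, regress $s$ on $x_m$ instead. The same argument gives (11) with $\beta$ replaced by $1/(1+\sigma^2)=M\beta/(1+(M-1)\beta)$.

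**Step 2. Preservation forces information.** Let $y$ be the first coordinate of $\bar x$, and take the linear probes $h_m=\mathbb E[y\mid x_m]$. Then

$$\mathbb E(y-h_m)^2=\operatorname{Var}(y)\,\frac{M-1}{M(1+\sigma^2)}.$$

If $v$ satisfies (3), it follows that

$$
\operatorname{mmse}(y\mid v)\le\operatorname{Var}(y)\,\frac{M-1+1/\theta}{M-1+1/\beta}<\operatorname{Var}(y).
$$

Thus $R>0$, and Step 1 proves (a).

Now let $v$ be $\lambda$-preserving. Each coordinate probe has disagreement $(M-1)/M$, so $\operatorname{mmse}(\bar x\mid v)\le k/(M\theta)$. The Gaussian entropy bound gives

$$R\ge H(\bar x)-H(\bar x\mid v)\ge\frac k2\log\frac\theta\beta.$$

Substituting into (11) gives the leakage bound in (b).

**Step 3. The anchor attains the bounds.** Let $z_\theta=\sqrt{M(\theta-\beta)}\,\bar x+\xi$. Each coordinate of the anchor has variance $\theta/\beta-1$, and conditional variance $\theta-\beta$ given $s$. Hence

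$$
I(X;z_\theta)=\frac k2\log\frac\theta\beta,\qquad I(X;z_\theta\mid s)=\frac k2\log(1+\theta-\beta).
$$

These values give equality in the first inequality of (4) with $d=k$. Also,

$$\delta(g)=k(M-1)(\theta-\beta)=\lambda k(1-\beta/\theta)=\lambda\operatorname{mmse}(a\mid z_\theta).$$

**Step 4. The encoders are optimal.** By Theorem 2(a), it remains to show that $z_\theta$ is $\lambda$-preserving.

The squared correlation between corresponding coordinates of $\bar x$ and $z_\theta$ is $1-\beta/\theta$. For a square-integrable function $F$ of $X$, expand $\mathbb E[F\mid\bar x]=\sum_{j\ge0}F_j$ into Hermite components of degree $j$. Mehler's formula gives

$$
\operatorname{mmse}(F\mid z_\theta)=\operatorname{mmse}(F\mid\bar x)+\sum_{j\ge1}\Big[1-\Big(1-\frac\beta\theta\Big)^j\Big]\mathbb EF_j^2 .
$$

The function $x\mapsto1-(1-x)^j$ is concave on $[0,1]$ and vanishes at zero. Since $\theta\le1$, it follows that

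$$\theta\operatorname{mmse}(F\mid z_\theta)\le\operatorname{mmse}(F\mid z_1).$$

For $m\ne m'$, we have $\operatorname{Cov}(x_m,x_{m'}\mid z_1)=\big(\sigma^2-\frac{1-\beta}{M\beta}\big)\mathrm{Id}=0$. By joint Gaussianity, $z_1$ is an explanation. Lemma 7 now gives, for every probe,

$$\operatorname{mmse}(\bar h\mid z_\theta)\le\frac{\delta(h)}{\theta(M-1)}=\frac{\delta(h)}\lambda .\qquad∎$$

### A.6 Proofs of Corollaries 5 and 6

*Corollary 5.* Optimal encoders exist by Theorem 2(d). Their noisy anchor is $\lambda$-preserving by Theorem 2(a), so it satisfies (3). They are calibrated, so Theorem 1(a) bounds the private fraction by $\theta$ for every explanation.

For the lower bounds, take the instances of Theorem 4 with affine probes. They are entangled, because $X$ has a nonsingular covariance matrix. Apply Theorem 4(a) and let $\beta\uparrow\theta$. ∎

*Corollary 6.* By (2), every coordinate of $\hat e^w_m$ is orthogonal to all square-integrable functions of $z$. Hence $y$ and $y-\mathbb E[y\mid z]$ have the same projection onto the span of these coordinates. The squared norm of this projection is the explained variance, and it is at most $\operatorname{mmse}(y\mid z)$. Theorem 2(a) and (3) finish the proof. ∎
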